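# Randomized forecasts that pass a known test can be made reproducible on every fixed sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk and Shafer showed that a forecaster of binary outcomes who randomizes slightly can hold the expected capital of any betting test to $1+\epsilon$. We ask whether a second run on the same outcomes, with fresh random numbers, gives the same forecasts. If the test is known in advance, the forecaster can keep this guarantee and, on every fixed infinite sequence, hold the expected total squared difference between two runs to $\ln(1+1/\epsilon)$ plus an arbitrarily small amount. For a suitable test this constant is optimal. If the test is revealed only move by move, no strategy with the guarantee makes the runs merge against all tests. If the test is known but outcomes may react to past forecasts, the worst-case asymptotic mean disagreement is determined by the information the outcomes carry about those forecasts, through Shannon's binary rate–distortion function.

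## 1 Introduction

In a working paper that we cite as VS, Vovk and Shafer (2007) proved that a randomizing forecaster can pass any betting test, whatever the outcomes. They also proved that he need only randomize, on each round, between two forecasts that are arbitrarily close. In this article we ask whether such forecasts can be reproduced. An auditor takes the forecaster's method and the record of outcomes and runs the method again with her own random numbers. Will she obtain nearly the same forecasts?

There are two reasons to hope so, and neither is conclusive. The first is that the randomization is tiny. But the test sees past forecasts, so a tiny difference today can produce quite different bets, and hence quite different forecasts, tomorrow. The second is Jeffreys's law, the thesis that successful forecasters come to agree (Dawid 1984; VS, Appendix E; Vovk 2007c). But the game-theoretic proofs of that law use a sceptic who sees both forecasters, and no test of the first run sees the second.

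Section 2 makes the question precise for binary outcomes. The answer turns on two concessions that VS (Section 3.3) consider and find unnecessary for winning: making the sceptic disclose his whole strategy, and making reality fix her outcomes in advance. In Section 3 we show that the second concession alone does not give reproducibility. In Section 4 we show that the two together do. The forecaster keeps the guarantee of VS, with its factor $1+\epsilon$, against every behaviour of reality, and on every fixed sequence his two runs merge almost surely. The minimax value of their expected total squared difference, for the hardest test, is exactly $\ln(1+1/\epsilon)$.

In Section 5 the test is still known, but reality watches the first run. If her first $N$ outcomes carry $I_N$ nats of information about its forecasts, the expected total squared difference can be held to about $I_N/2$, and the expected mean absolute difference to about $R^{-1}(I_N/N)$. Here $R$ is the rate–distortion function of a fair bit. Both bounds are asymptotically sharp, already for calibration tests that remember just one earlier forecast.

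The closest earlier result is due to Kakade and Foster (2004). They obtain approximate calibration, in the sense of Foster and Vohra (1998), by randomly rounding a deterministic forecast, so their reruns agree up to the rounding. This concerns ordinary calibration only. For general tests, the strongest results we know are Theorem 5 of VS and its extension by Vovk (2007a). Like the definition of an almost deterministic procedure in Foster and Hart (2021), these control one draw given the forecaster's own past, and our Theorem 1 shows that this is not enough. Our requirement is an approximate form of pseudo-determinism (Gat and Goldwasser 2011). It differs from replicable online learning (Ahmadi et al. 2024), where two runs share their random numbers and see different data.

Our tools are familiar. Forecasting by a fixed point goes back to Levin (1976), and smoothing by random rounding to Kakade and Foster (2004) and Vovk (2007a). Vovk (2007b) used defensive forecasting to obtain agreement with successful rivals from a given class. The identity behind our upper bound is the decomposition of logarithmic loss around the logarithmic opinion pool (Heskes 1998), and the use of information to bound the effect of dependence follows Russo and Zou (2016). The new step is to take one fixed point across all the runs that could have occurred, and to test each of them against their own consensus.

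## 2 Forecasting and rerunning

A *history* is a sequence $h=p_1x_1\dots p_nx_n$ of forecasts $p_i\in[0,1]$ and outcomes $x_i\in\{0,1\}$. A *test* is a Borel strategy for Sceptic that never risks bankruptcy. From the history before round $n$ it produces a function $S_n:[0,1]\to\mathbb R$, and its capital
$$\mathcal K_0=1,\qquad \mathcal K_n=\mathcal K_{n-1}+S_n(p_n)(x_n-p_n)$$
is nonnegative on all histories.

In Binary Forecasting Game II of VS, Forecaster answers $S_n$ with a probability measure $P_n$ on $[0,1]$, and Reality chooses $x_n$. Forecaster then tests his random number generator by choosing $f_n$ with $\int f_n\,dP_n\le0$, and the generator produces $p_n$. Forecaster's capital $\mathcal F_n=1+\sum_{i\le n}f_i(p_i)$ must stay nonnegative. Theorem 4 of VS says that for each $\epsilon>0$ he can guarantee
$$\mathcal K_n\le(1+\epsilon)\mathcal F_n\quad\text{for all }n.\tag{1}$$
Following Vovk (2007a), when $P_n$ has finite support we require $p_n$ to lie in it.

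To compare two runs, we suppose that the generators really are random. A *forecasting system* $\zeta$ is a Borel rule assigning a probability measure on $[0,1]$ to each history. A *strategy for Reality* is a Borel function $\rho$ from histories to $[0,1]$.

> **Rerun Protocol**
> **Players:** Sceptic, Forecaster, Reality
> Sceptic announces a test.
> Forecaster announces a forecasting system $\zeta$.
> Reality chooses a strategy $\rho$.
> FOR $n=1,2,\dots$, three draws are made, independently given the past:
> &emsp; $p_n$ is drawn from $P_n:=\zeta(p_1x_1\dots p_{n-1}x_{n-1})$.
> &emsp; $p'_n$ is drawn from $\zeta(p'_1x_1\dots p'_{n-1}x_{n-1})$.
> &emsp; $x_n$ is set to 1 with probability $\rho_n:=\rho(p_1x_1\dots p_{n-1}x_{n-1})$.

We call $p'_1p'_2\dots$ the *rerun*. We write $\mathbb E_\rho$ for expectation in this protocol, and $\mathbb P_x$ and $\mathbb E_x$ when Reality plays a fixed sequence $x$. Under $\mathbb P_x$ the two runs are independent and identically distributed. Under any $\rho$, the conditional law of the rerun given the outcomes $x$ is its law under $\mathbb P_x$.

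A system is *$\epsilon$-good* for the test if
$$\mathbb E_\rho\mathcal K_n\le1+\epsilon\quad\text{for all }\rho\text{ and }n.$$
Because $\mathcal F_n$ is a nonnegative supermartingale, (1) implies that the system is $\epsilon$-good and that $\mathcal K_n$ is almost surely bounded. Our upper bounds deliver (1). Our lower bounds assume at most that the system is $\epsilon$-good.

For $r\in[0,1]$ put $r[1]=r$ and $r[0]=1-r$, and let $D(a\|b)=\sum_y a[y]\ln(a[y]/b[y])$. We write $\mathrm{KL}$ for the relative entropy of general probability measures, and we set
$$\psi(r,t)=\ln\sum_y r[y]e^{t(y-r)}.$$
We use four standard facts:

- Pinsker's inequality: $D(a\|b)\ge2(a-b)^2$.
- Hoeffding's lemma: $\psi(r,t)\le t^2/8$.
- Data processing: $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge D(\mathbb P(G)\|\mathbb Q(G))$ for every event $G$.
- Change of measure: $\mathbb E_{\mathbb P}\ln Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}Z$ for positive $Z$.

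## 3 The challenge of reproducibility

### 3.1 Forcing the runs apart

Sceptic can make Forecaster leave a random signature in his forecasts. Put $s_n=+1$ if $p_n<1/2$ and $s_n=-1$ otherwise, and consider the test with capital
$$L_n=\prod_{i=1}^n\bigl(1+s_i(x_i-p_i)\bigr).$$
Every factor is at least $1/2$. A factor is at least $3/2$ when the outcome *matches* the sign, that is, when $2x_i-1=s_i$. The next lemma refines the diagonal argument against deterministic forecasters (Oakes 1985; VS, Theorem 2).

**Lemma 1** *For all $C\ge1$ and $\beta\in(0,1)$ there is an integer $m=m(C,\beta)$ with the following property. Feed a forecasting system any fixed finite string of outcomes, possibly empty, and number the subsequent rounds $1,2,\dots$. Suppose $\mathbb E_xL_n\le C$ for all continuations $x$ and all $n\le m$. Then there are outcomes $x_1\dots x_m$ under which every value of $s=(s_1,\dots,s_m)$ has probability less than $\beta$.*

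**Proof** Let $\ell(n)$ be the least integer $\ell$ with $\beta2^{-n}(3/2)^\ell>C$. Let $m$ be the result of applying the increasing map $n\mapsto n+\ell(n)$ to 0 a total of $\lfloor1/\beta\rfloor+1$ times.

We choose the outcomes one at a time. The law of $(s_1,\dots,s_{n+1})$ is determined once $x_1\dots x_n$ are chosen. Call a string of signs *heavy* if its probability is at least $\beta$.

Suppose $x_1\dots x_n$ have been chosen and some string of length $n$ is heavy. We *chase* it: we extend it by its more probable next sign, choose the next outcome to match that sign, and repeat until the extended string is no longer heavy. If it is still heavy after $\ell$ steps, then $\mathbb E_xL_{n+\ell}\ge\beta2^{-n}(3/2)^\ell$. So the chase ends by round $n+\ell(n)$, provided this is at most $m$. We start with the empty string, and after each chase we start another if some string of the current length is heavy.

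The last heavy string of a chase has no heavy proper extension. Hence the last heavy strings of different chases describe disjoint events, and at most $\lfloor1/\beta\rfloor$ chases can be completed. Our choice of $m$ leaves time to complete one more. So we must reach a length at most $m$ at which no string is heavy. The remaining outcomes can be chosen arbitrarily. ∎

### 3.2 An undisclosed test

The strategies of VS and Vovk (2007a) use only the moves Sceptic actually makes. They never ask what he would have done after other forecasts. No strategy of this kind is reproducible.

**Theorem 1** *Suppose Forecaster chooses $P_n$ as a function of $S_1,p_1,x_1,\dots,S_{n-1},p_{n-1},x_{n-1},S_n$ alone. Suppose that, for some $\epsilon>0$, this yields an $\epsilon$-good system against every test whose moves $S_n$ are bounded functions. Then there are a test and a fixed sequence $x$ such that*
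$$\liminf_{n\to\infty}\mathbb E_x|p_n-p'_n|\ge0.24.$$

**Proof** Let $m=m(1+\epsilon,1/5)$, and consider first the test that follows $L$ for $m$ rounds and then stops betting. Take $x_1\dots x_m$ from Lemma 1. Each value of $s$ has probability below $1/5$, so some set $U$ of values has probability $\pi\in[0.4,0.6]$. For $n>m$, define recursively $x_n=1$ if $\mathbb E_x(p_n\mid s\notin U)<1/2$ and $x_n=0$ otherwise. Then
$$\mathbb E_x\bigl(|x_n-p_n|\bigm|s\notin U\bigr)\ge1/2.\tag{2}$$

Now alter the test. When $s\in U$, it announces on each round $n>m$ the constant function $S_n=(2x_n-1)\mathcal K_{n-1}$, where $x$ is the sequence just constructed. This never risks bankruptcy. When $s\notin U$, Forecaster sees the same moves as before, so (2) still holds. When $s\in U$ and the outcomes are $x$,
$$\mathcal K_N\ge2^{-m}\prod_{m<n\le N}(1+|x_n-p_n|)\ge2^{-m}\sum_{m<n\le N}|x_n-p_n|.$$
Since $\mathbb E_x\mathcal K_N\le1+\epsilon$, it follows that $\mathbb E_x(|x_n-p_n|\mid s\in U)\to0$. With probability $2\pi(1-\pi)\ge0.48$, exactly one of the two runs has its signs in $U$. The triangle inequality gives $\mathbb E_x|p_n-p'_n|\ge0.48\,(1/2-o(1))$. ∎

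## 4 Reproducible probability forecasts

From now on Forecaster knows the test. A *theory* is a rule giving a number $q_n\in(0,1)$ as a function of $x_1\dots x_{n-1}$ alone. It amounts to a probability measure on $\{0,1\}^\infty$ with full support.

**Theorem 2** *For any test and any positive numbers $\epsilon,\eta,\epsilon_1,\epsilon_2,\dots$, there are a forecasting system and a theory such that:*

- *each $P_n$ is concentrated on at most two points, less than $\epsilon_n$ apart;*
- *Forecaster can choose the $f_n$ so that (1) holds on every play;*
- *for every $x\in\{0,1\}^\infty$,*
$$\mathbb E_x\sum_{n=1}^\infty(p_n-p'_n)^2\le\mathbb E_x\sum_{n=1}^\infty D(q_n\|p_n)\le\ln\Bigl(1+\frac1\epsilon\Bigr)+\eta.\tag{3}$$

*In particular, on every fixed sequence, $p_n-p'_n\to0$ and $p_n-q_n\to0$ almost surely.*

The idea is to hand the spare capital $\epsilon$ to an imaginary gambler who believes the theory, and to defend against him and Sceptic together. Suppose the log-odds of $q_n$ equal the average, over all possible runs, of the log-odds of $p_n$. Then the gambler's average logarithmic gain is $\mathbb E_xD(q_n\|p_n)$ whichever outcome occurs. He starts with $\epsilon$ and cannot expect more than $1+\epsilon$, which explains (3). The definition is circular, because the theory depends on the forecasts and the forecasts on the theory, so we need a fixed point.

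The proof also carries side bets that will be used in Section 5. For the present theorem they can all be zero.

**Proof** Let $\Lambda$ be the right-hand side of (3). Choose $w,\alpha>0$ with
$$w+\alpha<\epsilon,\qquad\ln\frac{1+\epsilon}{w}+\alpha\le\Lambda.$$
Then choose integers $m_n\ge1/\epsilon_n$ with $(1+w+\alpha)\prod_n(1+2/m_n)\le1+\epsilon$.

*The accounts.* Let $t^1,t^2,\dots$ be any bounded continuous functions on $(0,1)^2$. Put $t^j_i=t^j(p_i,q_i)$ and
$$A^j_n=\exp\sum_{i=j}^n\bigl(t^j_i(x_i-p_i)-\psi(p_i,t^j_i)\bigr),\qquad
B^j_n=\exp\sum_{i=j}^n\bigl(t^j_i(x_i-q_i)-\psi(q_i,t^j_i)\bigr),$$
where empty sums are zero. Define
$$J_n=\prod_{i=1}^n\frac{q_i[x_i]}{p_i[x_i]},\qquad V_n=\mathcal K_n+wJ_n+\alpha\sum_{j\ge1}2^{-j}A^j_n,\qquad B_n=\sum_{j\ge1}2^{-j}B^j_n.$$
Thus $V$ is the capital of a gambler betting at Forecaster's odds, and $B$ that of a gambler betting at the theory's odds.

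*One round.* Suppose the system and the theory have been defined before round $n$. Fix $x_1\dots x_{n-1}$. Let $H$ be the finite set of histories of $n-1$ rounds that have positive probability when these outcomes are played, and let $\pi(h)$ be their probabilities.

Write $V_h$ and $B_h$ for the values of $V_{n-1}$ and $B_{n-1}$ at $h$. Write $V_h(p,q,y)$ and $B_h(p,q,y)$ for the values of $V_n$ and $B_n$ if $h$ is followed by $p_n=p$, $q_n=q$ and $x_n=y$. These are nonnegative and continuous in $q\in(0,1)$, and
$$\sum_yp[y]V_h(p,q,y)=V_h,\qquad\sum_yq[y]B_h(p,q,y)=B_h.\tag{4}$$

Put $m=m_n$. For $u\in[0,1]$, let $\mu_u$ give mass $\max(0,1-|mu-i|)$ to the point $(i+1)/(m+2)$, for $i=0,\dots,m$. This is a probability measure on at most two neighbouring points, and its weights are continuous in $u$. If $p=(i+1)/(m+2)$ has positive mass, then $u<(i+1)/m$ and $1-u<(m-i+1)/m$. In other words,
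$$u[y]\le(1+2/m)\,p[y]\quad\text{for }y=0,1.\tag{5}$$

For $\mathbf u=(u_h)\in[0,1]^H$ and $q\in(0,1)$, define
$$v_h(y)=\int V_h(p,q,y)\,\mu_{u_h}(dp),$$
$$g(y)=\sum_{h\in H}\pi(h)\int\Bigl(D(q\|p)-\ln\frac{q[y]}{p[y]}+\alpha\bigl(B_h(p,q,y)-B_h\bigr)\Bigr)\mu_{u_h}(dp).$$
Both are continuous in $(\mathbf u,q)$. By (4) and the definition of $D$,
$$qg(1)+(1-q)g(0)=0.\tag{6}$$
Moreover $g(y)\ge-\ln\bigl((m+2)q[y]\bigr)-\alpha\sum_h\pi(h)B_h$. So there is $\delta\in(0,1/2)$ such that, for all $\mathbf u$, we have $g(1)>0>g(0)$ at $q=\delta$ and $g(0)>0>g(1)$ at $q=1-\delta$.

Consider the map of $[0,1]^H\times[\delta,1-\delta]$ into itself given by
$$u_h\mapsto u_h+v_h(1)-v_h(0),\qquad q\mapsto q+g(1)-g(0),$$
with each coordinate truncated to its interval. Brouwer's theorem gives a fixed point. There $q$ is not an endpoint, so $g(1)=g(0)$, and (6) gives
$$g(0)=g(1)=0.\tag{7}$$
Also $u_h=1$ if $v_h(1)>v_h(0)$, and $u_h=0$ if $v_h(1)<v_h(0)$. Hence, by (5) and (4),
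$$\max_yv_h(y)=\sum_yu_h[y]v_h(y)\le(1+2/m)V_h.\tag{8}$$
We set $q_n=q$ and $\zeta(h)=\mu_{u_h}$ for $h\in H$. Doing this for every $n$ and every string of outcomes defines $\zeta$ on the countably many histories that can arise. Elsewhere let it forecast $1/2$.

*The guarantee.* Put
$$\mathcal F_n=\frac{V_n}{(1+w+\alpha)\prod_{i\le n}(1+2/m_i)}.$$
Then $\mathcal F_0=1$ and $\mathcal F_n\ge0$. On the support of $P_n$, let $f_n(p)$ be the value of $\mathcal F_n-\mathcal F_{n-1}$ when $p_n=p$, and let $f_n=0$ elsewhere. By (8), $\int f_n\,dP_n\le0$ whichever outcome Reality has chosen. Since $\mathcal K_n\le V_n\le(1+\epsilon)\mathcal F_n$, we obtain (1), and also
$$\mathbb E_\rho V_n\le1+\epsilon\quad\text{for all }\rho\text{ and }n.\tag{9}$$

*The agreement.* For a fixed sequence $x$, equation (7) with $y=x_n$ says that
$$\mathbb E_xD(q_n\|p_n)+\alpha\,\mathbb E_x(B_n-B_{n-1})=\mathbb E_x(\ln J_n-\ln J_{n-1}).$$
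Summing over $n\le N$, and using Jensen's inequality and (9), we get
$$\mathbb E_x\sum_{n\le N}D(q_n\|p_n)+\alpha\,\mathbb E_xB_N=\mathbb E_x\ln J_N+\alpha\le\ln\frac{1+\epsilon}{w}+\alpha\le\Lambda.\tag{10}$$
This proves the second inequality in (3). For the first, note that $q_n$ is constant under $\mathbb P_x$. By Pinsker's inequality,
$$\mathbb E_x(p_n-p'_n)^2=2\operatorname{Var}_xp_n\le2\,\mathbb E_x(p_n-q_n)^2\le\mathbb E_xD(q_n\|p_n).\qquad∎$$

The constant in (3) cannot be improved, and one test shows this for all $\epsilon$ at once.

**Theorem 3** *There is a test such that, for every $\epsilon>0$, every $\epsilon$-good forecasting system satisfies*
$$\sup_x\,\mathbb E_x\sum_{n=1}^\infty(p_n-p'_n)^2\ge\ln\Bigl(1+\frac1\epsilon\Bigr).$$

The test extracts a signature from the run and then bets that the outcomes will spell it out. Each run must take this possibility seriously for its own signature, even on a sequence that was fixed in advance.

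**Proof** *The test.* Sceptic makes no bets up to and including the first round on which the outcome is 1. Call this round $k$. If $k\le2$ he never bets. Otherwise he puts $\delta=1/k$ and $m=m(k^2,\delta)$, and we renumber the subsequent rounds $1,2,\dots$. He invests $\delta$ in the test $L$ on rounds $1,\dots,m$ and records the signs $s=(s_1,\dots,s_m)$.

The next $m\ell$ rounds, the *coding rounds*, form $m$ blocks of odd length $\ell$. In block $i$, put $r_n=1/2+\delta s_i$. Let $G$ be the event that, for every $i$, the majority outcome in block $i$ matches $s_i$. We take $\ell$ so large that $G$ has probability at least $1-\delta$ if the outcomes are drawn with the probabilities $r_n$.

Let $\tilde p_n$ be the point of $[1/2-\delta,1/2+\delta]$ nearest to $p_n$. Sceptic's second account starts at $1-\delta$, and on each coding round he multiplies it by the left-hand side of
$$1+\frac{r_n-\tilde p_n}{\tilde p_n(1-\tilde p_n)}(x_n-p_n)\ \ge\ \frac{r_n[x_n]}{\tilde p_n[x_n]}.\tag{11}$$
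The inequality holds because the two sides agree when $x_n-p_n$ is replaced by $x_n-\tilde p_n$, and $(r_n-\tilde p_n)(\tilde p_n-p_n)\ge0$. In particular the account stays positive. After the coding rounds he stops.

*Three laws.* Fix an $\epsilon$-good system and $k\ge\max(3,1+\epsilon)$, and let the outcomes begin with $k-1$ zeros and a one. Then $\mathbb E_xL_n\le(1+\epsilon)/\delta\le k^2$ for $n\le m$. So Lemma 1 provides $m$ further outcomes under which each value of $s$ has probability below $\delta$. Fix them.

On the coding rounds, put $\bar p_n=\mathbb E_x\tilde p_n$, which is a function of the preceding outcomes only. Consider three laws for the history up to the last coding round. In each, the forecasts are drawn from the system and the outcomes before the coding rounds are those just fixed. On a coding round, once $p_n$ has been drawn, $x_n$ equals 1 with probability $\bar p_n$, $r_n$ or $\tilde p_n$ respectively. Call these laws $\mathbb P^{\bar p}$, $\mathbb P^r$ and $\mathbb P^{\tilde p}$.

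The law $\mathbb P^{\bar p}$ is a mixture of laws $\mathbb P_x$. For fixed outcomes, $G$ prescribes a single value of $s$. Therefore $\mathbb P^{\bar p}(G)\le\delta$.

The law $\mathbb P^r$ comes from a strategy for Reality, and $\mathbb P^r(G)\ge1-\delta$. Its density with respect to $\mathbb P^{\tilde p}$ is $Z=\prod r_n[x_n]/\tilde p_n[x_n]$, the product being over the coding rounds. By (11) and $\epsilon$-goodness,
$$\mathbb E^{\tilde p}Z^2=\mathbb E^rZ\le\frac{1+\epsilon}{1-\delta}.$$
The Cauchy–Schwarz inequality gives $\mathbb P^r(G)^2\le\mathbb P^{\tilde p}(G)\,\mathbb E^{\tilde p}Z^2$, so that
$$\mathbb P^{\tilde p}(G)\ge a_k:=\frac{(1-\delta)^3}{1+\epsilon}.$$

For large $k$ we have $\delta<a_k$. Summing over the coding rounds and using data processing,
$$\mathbb E^{\bar p}\sum_nD(\bar p_n\|\tilde p_n)=\mathrm{KL}(\mathbb P^{\bar p}\|\mathbb P^{\tilde p})\ge D(\delta\|a_k).\tag{12}$$

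*Return to squared differences.* For $a,b\in[1/2-\delta,1/2+\delta]$, Taylor's theorem in $a$ gives $(1-4\delta^2)D(a\|b)\le2(a-b)^2$. So for every fixed $x$,
$$(1-4\delta^2)\,\mathbb E_xD(\bar p_n\|\tilde p_n)\le2\operatorname{Var}_x\tilde p_n=\mathbb E_x(\tilde p_n-\tilde p'_n)^2\le\mathbb E_x(p_n-p'_n)^2.$$
Since $\mathbb P^{\bar p}$ is a mixture of laws $\mathbb P_x$, inequality (12) shows that the supremum in the theorem is at least $(1-4\delta^2)D(\delta\|a_k)$. As $k\to\infty$, this tends to $D\bigl(0\,\|\,1/(1+\epsilon)\bigr)=\ln(1+1/\epsilon)$. ∎

## 5 When Reality watches

A Reality who sees the past forecasts of the first run can make the outcomes depend on its random numbers. We measure this dependence by
$$I_N=\mathbb E_\rho\sum_{n\le N}D(\rho_n\|\bar\rho_n),\qquad\bar\rho_n=\mathbb E_\rho(\rho_n\mid x_1,\dots,x_{n-1}).$$
This is the directed information (Massey 1990) from past forecasts to outcomes. It is zero for a fixed sequence.

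The law of $p_1x_1\dots p_Nx_N$ has density $\prod_n\rho_n[x_n]/\bar\rho_n[x_n]$ with respect to the law of $p'_1x_1\dots p'_Nx_N$. So $I_N$ is the relative entropy of the first law with respect to the second. Since the conditional mean minimizes the expectation of $D(\rho_n\|\cdot)$, we also have
$$I_N\le\mathbb E_\rho\sum_{n\le N}D(\rho_n\|1/2)\le N\ln2.\tag{13}$$

Put $R(d)=D(1/2+d\,\|\,1/2)$. This function increases from 0 to $\ln2$ on $[0,1/2]$. It is Shannon's rate for describing a fair bit with error probability $1/2-d$ (Cover and Thomas 2006, Chapter 10).

### 5.1 What Forecaster can guarantee

**Theorem 4** *The system in Theorem 2 can be chosen to have the following further property. For every $\kappa>0$ there is a constant $c$ such that, for all $\rho$ and $N$,*
$$\mathbb E_\rho\sum_{n\le N}(p_n-p'_n)^2\le\Bigl(\frac12+\kappa\Bigr)I_N+c,\tag{14}$$
$$\frac1N\,\mathbb E_\rho\sum_{n\le N}|p_n-p'_n|\le R^{-1}\Bigl(\frac{I_N}N\Bigr)+\kappa+\frac cN.\tag{15}$$
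*In particular, the two runs merge almost surely whenever $I_N$ is bounded.*

**Proof** Lemma 2 in Appendix A gives, for each $\lambda>0$, a continuous function $b_\lambda:(0,1)\to[-\lambda,\lambda]$ such that
$$\psi\bigl(q,b_\lambda(q)+\lambda\sigma\bigr)\le\ln\cosh(\lambda/2)\quad\text{whenever }|\sigma|\le1.\tag{16}$$
Put $\Delta=p-q$. For $\gamma\in(0,1)$, let $\sigma$ be $\Delta/\gamma$ truncated to $[-1,1]$, so that $|\Delta|\le\sigma\Delta+\gamma$. As the side bets $t^j$ we take the functions
$$-\gamma\Delta,\qquad4\Delta,\qquad-\gamma\sigma,\qquad b_\lambda(q)+\lambda\sigma,\qquad-\gamma b_\lambda(q)/\lambda$$
for all rational $\gamma$ and $\lambda$. Below, $\mathbb E$ means $\mathbb E_\rho$ and sums are over $n\le N$. Terms $O(1)$ may depend on $\gamma$ and $\lambda$, but not on $\rho$ or $N$.

By (9), $\mathbb EA^j_N\le2^j(1+\epsilon)/\alpha$. Apply Jensen's inequality and restore the first $j-1$ terms of the sum, which are bounded. For each side bet $t$, this gives
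$$\mathbb E\sum\bigl(t_n(x_n-p_n)-\psi(p_n,t_n)\bigr)\le O(1).\tag{17}$$
By (10), $\mathbb E_xB^j_N\le2^j\Lambda/\alpha$ for every $x$. The same bound therefore holds under $\rho$ for the expectation of $B^j_N$ computed along the rerun. Change of measure gives
$$\mathbb E\sum\bigl(t_n(x_n-q_n)-\psi(q_n,t_n)\bigr)\le I_N+O(1).\tag{18}$$
If $t$ depends only on $q$, then $B^j_N$ is a function of the outcomes and is itself at most $2^j\Lambda/\alpha$. In that case (18) holds without the term $I_N$. Finally, (3) and Pinsker's inequality give
$$\mathbb E\sum(p'_n-q_n)^2\le\Lambda/2.\tag{19}$$

To prove (14), apply (17) to $-\gamma\Delta$ and (18) to $4\Delta$, using Hoeffding's lemma:
$$\mathbb E\sum\Delta_n(p_n-x_n)\le\frac\gamma8\,\mathbb E\sum\Delta_n^2+O(1),$$
$$\mathbb E\sum\Delta_n(x_n-q_n)\le\frac12\,\mathbb E\sum\Delta_n^2+\frac{I_N}4+O(1).$$
The left-hand sides add up to $\mathbb E\sum\Delta_n^2$. Hence $(2-\gamma/2)\,\mathbb E\sum\Delta_n^2\le I_N+O(1)$. We also have
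$$(p_n-p'_n)^2\le(1+\gamma)\Delta_n^2+(1+1/\gamma)(p'_n-q_n)^2.$$
So (14) follows from (19) when $\gamma$ is small enough.

To prove (15), apply (17) to the third side bet, (18) and (16) to the fourth, and (18) without $I_N$ to the fifth:
$$\mathbb E\sum\sigma_n(p_n-x_n)\le\frac{\gamma N}8+O(1),$$
$$\mathbb E\sum\Bigl(\sigma_n+\frac{b_\lambda(q_n)}\lambda\Bigr)(x_n-q_n)\le\frac{I_N+N\ln\cosh(\lambda/2)}\lambda+O(1),$$
$$-\,\mathbb E\sum\frac{b_\lambda(q_n)}\lambda(x_n-q_n)\le\frac{\gamma N}8+O(1).$$
The left-hand sides add up to $\mathbb E\sum\sigma_n\Delta_n$. Using $|p'_n-q_n|\le\gamma+(p'_n-q_n)^2/\gamma$ and (19), we obtain
$$\frac1N\,\mathbb E\sum|p_n-p'_n|\le\frac{I_N/N+\ln\cosh(\lambda/2)}\lambda+3\gamma+\frac{O(1)}N.$$

For $0<d<1/2$, the expression $\bigl(R(d)+\ln\cosh(\lambda/2)\bigr)/\lambda$ equals $d$ when $\tanh(\lambda/2)=2d$. For $d=0$ it tends to $d$ as $\lambda\to0$, and for $d=1/2$ it tends to $d$ as $\lambda\to\infty$. By continuity and compactness, a finite set of rational $\lambda$ suffices to bring it below $d+\kappa/2$ for every $d\in[0,1/2]$. Taking $d=R^{-1}(I_N/N)$ and $\gamma\le\kappa/6$ proves (15). ∎

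### 5.2 What Reality can force

Appendix A of VS extends the calibration tests of Sandroni et al. (2003) by letting the selection of rounds depend on past forecasts. One past forecast is enough to make Theorem 4 sharp.

For $d\in(0,1/2)$, divide $[0,1]$ into the four intervals
$$[0,\tfrac12-d),\qquad[\tfrac12-d,\tfrac12),\qquad[\tfrac12,\tfrac12+d),\qquad[\tfrac12+d,1].$$
For a pair $U,U'$ of these intervals, let $\chi_n$ indicate that $p_{n-1}\in U$ and $p_n\in U'$. Call a system *$d$-calibrated* if, for all sixteen pairs and every $\rho$,
$$\frac1N\,\mathbb E_\rho\sum_{n=2}^N\chi_n(x_n-p_n)\to0.$$

A single test forces this for all rational $d$. Mix, with positive weights, the capitals $\prod_n(1\pm\gamma\chi_n(x_n-p_n))$ for both signs, all pairs, all rational $d$ and all rational $\gamma\in(0,1/2]$. Suppose a system is $\epsilon$-good for the mixture. Jensen's inequality and $\ln(1+z)\ge z-z^2$ give $\pm\gamma\,\mathbb E_\rho\sum\chi_n(x_n-p_n)\le\gamma^2N+O(1)$, and $\gamma$ can be arbitrarily small.

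**Theorem 5** *For every $d\in(0,1/2)$ and every $d$-calibrated forecasting system, Reality has a strategy $\rho$ such that*
$$\limsup_{N\to\infty}\frac{I_N}N\le R(d),\qquad\liminf_{N\to\infty}\frac1N\,\mathbb E_\rho\sum_{n\le N}|p_n-p'_n|\ge d.$$

**Proof** Let $\xi_n=+1$ if $p_n$ lies in the first or third interval, and $\xi_n=-1$ otherwise. For $n\ge2$, put $r_n=1/2+d\xi_{n-1}$. Let $\tau_n=+1$ if $p_n<r_n$ and $\tau_n=-1$ otherwise. Let $\bar\xi_n$ and $\bar\tau_n$ be the means of $\xi_n$ and $\tau_n$ under $P_n$; they are functions of the history before round $n$. Reality uses $\rho_1=1/2$ and
$$\rho_n=r_n+(1/2-d)\bar\tau_n\in[0,1].$$

Since $x_n$ and $p_n$ are independent given the past,
$$\mathbb E_\rho\,\tau_n(x_n-p_n)=(1/2-d)\,\mathbb E_\rho\bar\tau_n^2+\mathbb E_\rho|p_n-r_n|.$$
Call a sequence *negligible* if its Cesàro means tend to zero. The intervals containing $p_{n-1}$ and $p_n$ determine $\tau_n$, so the left-hand side is negligible. Both terms on the right are nonnegative. Hence $\mathbb E_\rho|p_n-r_n|$ is negligible, and by the Cauchy–Schwarz inequality so is $\mathbb E_\rho|\bar\tau_n|$.

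The function $D(\cdot\|1/2)$ is uniformly continuous on $[0,1]$ and equals $R(d)$ at $r_n$. As $\mathbb E_\rho|\rho_n-r_n|$ is negligible, (13) gives the first assertion.

If $|p_n-r_n|<d$, then $\xi_n=\tau_n$. Therefore
$$\mathbb E_\rho|\bar\xi_n|\le\mathbb E_\rho|\bar\tau_n|+(2/d)\,\mathbb E_\rho|p_n-r_n|,$$
which is negligible. Given the histories of both runs before round $n$, the forecast $p_n$ is independent of $(x_n,p'_n,p'_{n+1})$. Consequently
$$\mathbb E_\rho|r_{n+1}-p'_{n+1}|\ge\mathbb E_\rho\,\xi_n(r_{n+1}-p'_{n+1})=d+\mathbb E_\rho\,\bar\xi_n(\tfrac12-p'_{n+1})\ge d-\tfrac12\,\mathbb E_\rho|\bar\xi_n|.$$
Replacing $r_{n+1}$ by $p_{n+1}$ on the left changes it by a negligible amount. This proves the second assertion. ∎

Theorem 5 shows that $R^{-1}$ in (15) cannot be replaced by a smaller continuous increasing function. It also forces an asymptotic mean squared difference of at least $d^2$. Since $R(d)=2d^2+O(d^4)$, the coefficient $1/2$ in (14) cannot be lowered either.

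For example, take $d=1/4$, so that the intervals are the four quarters of $[0,1]$. Suppose a forecaster is calibrated, against every Reality, given the quarters of today's and yesterday's forecasts. Then he can be made to differ from his own rerun by $1/4$ on average, using less than a fifth of a bit per round.

## 6 Discussion

### 6.1 The role of $\epsilon$

In VS, $\epsilon$ absorbs a rounding error, and Forecaster may take it as small as he likes. Theorems 2 and 3 show what he gives up by doing so:
$$\sup_{\text{tests}}\ \inf_{\epsilon\text{-good }\zeta}\ \sup_x\ \mathbb E_x\sum_{n=1}^\infty(p_n-p'_n)^2=\ln\Bigl(1+\frac1\epsilon\Bigr).$$
The widths $\epsilon_n$ of the individual randomizations do not appear. Conceding one per cent to Sceptic buys an expected total squared disagreement below $4.62$ over the whole infinite future.

Our construction proves existence only. On round $n$ it solves a fixed-point problem in as many as $2^{n-1}+1$ variables, and we make no claim that this can be done efficiently.

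### 6.2 What the forecasts describe

VS (Section 5.3) suggest that forecasts which succeed whatever happens might be regarded as descriptions of the past. But the past includes Forecaster's own random numbers. If he learns the test move by move, Theorem 1 shows that finitely many of them can mark his forecasts for ever. If he knows the test, Theorem 2 lets him remove their influence asymptotically. There is then one probability measure, chosen before any observation, whose conditional probabilities he almost surely approaches on every fixed sequence.

That measure need not pass the test itself; the test $L$, for instance, refutes every theory on some sequence. Forecaster survives through random departures from it, which are almost surely square-summable on each fixed sequence. A watching Reality can make these departures persist, but by Theorem 4 only by passing an unbounded amount of information about his random numbers into the outcomes.

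## A An inequality for Bernoulli variables

Hoeffding's lemma alone would give (15) with $\sqrt{I_N/(2N)}$ in place of $R^{-1}(I_N/N)$. The exact curve needs the following fact, which says that after a suitable shift the fair coin is the worst case.

**Lemma 2** *For each $\lambda>0$ there is a continuous function $b_\lambda:(0,1)\to[-\lambda,\lambda]$ such that $\psi(q,b_\lambda(q)+\lambda\sigma)\le\ln\cosh(\lambda/2)$ for all $q\in(0,1)$ and $\sigma\in[-1,1]$.*

**Proof** Write $\phi(t)=\psi(q,t)$. Then $\phi(0)=\phi'(0)=0$ and
$$\phi''(t)=\frac1{4\cosh^2((t+t_0)/2)},\qquad t_0=\ln\frac q{1-q}.$$
The function $b\mapsto\phi(b+\lambda)-\phi(b-\lambda)$ is strictly increasing, negative at $-\lambda$ and positive at $\lambda$. Let $b=b_\lambda(q)$ be its unique zero, which depends continuously on $q$. By convexity, it suffices to bound $M=\phi(b+\lambda)=\phi(b-\lambda)$.

Taylor's formula with integral remainder gives
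$$M=\frac{\lambda-b}{2\lambda}\,\phi(b+\lambda)+\frac{\lambda+b}{2\lambda}\,\phi(b-\lambda)=\int T(t)\phi''(t)\,dt.$$
Here $T$ is the tent function with base $[b-\lambda,b+\lambda]$ and peak at 0, of height $(\lambda^2-b^2)/(2\lambda)\le\lambda/2$. For $0<z<\lambda/2$, the set $\{T>z\}$ is an interval, possibly empty, of length at most $2\lambda-4z$.

The function $\phi''$ is symmetric about $-t_0$ and decreases away from that point. Its integral over an interval of length $\ell$ is therefore at most $\tanh(\ell/4)$. Hence
$$M=\int_0^{\lambda/2}\!\int_{\{T>z\}}\phi''(t)\,dt\,dz\le\int_0^{\lambda/2}\tanh(\lambda/2-z)\,dz=\ln\cosh(\lambda/2).\qquad∎$$
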